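\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mom}[1]{[\![#1]\!]}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Video for the Price of a Still: Provable Single-Pixel Imaging Under Unknown Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-pixel camera records one number at a time while the scene keeps moving. Recovering the frames seems to require the optical flow, and estimating the flow seems to require the frames. This article shows that the circle can be broken in polynomial time at almost no cost in measurements. Suppose that $F$ frames of $N$ pixels, with arbitrary texture, are related by unknown piecewise translations whose motion boundaries have length $s$ per frame. We recover the video from $(s+N/F)N^{o(1)}$ randomized STOne measurements per frame, and show that order $s+N/F$ is necessary. For a scene of smoothness $\alpha\le1$ carried by an unknown Lipschitz velocity field, $M$ sequential measurements determine every instant with error $M^{-\alpha/2+o(1)}$. This is the optimal exponent for a still photograph, whereas linear reconstructions are limited to $M^{-\alpha/3}$.
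\end{abstract}

\section{Introduction}

Video is compressible mainly because of motion. Each frame may be full of texture, and almost every pixel may change between frames, yet the same content keeps reappearing in new positions. A conventional codec exploits this by comparing frames. A compressive camera has no frames to compare, since it collects only a few inner products before the scene moves on.

The usual remedy is to estimate motion from low-resolution ``previews.'' The STOne transform of Goldstein, Xu, Kelly and Baraniuk \cite{GXKB} makes such previews available at the cost of one fast transform. Previews, however, discard the fine texture whose motion we need to follow. Sparsity models such as the 3DTV model of \cite{GXKB} avoid motion estimation, but a moving texture does not have a sparse gradient. This leaves a basic question: how many measurements does unknown motion really cost an efficient decoder?

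We show that it costs essentially nothing beyond the length of the motion boundaries. Consider a camera panning across an arbitrary $N$-pixel background while a few textured objects of ordinary shape cross the view, all at a few pixels per frame. The motion boundaries have length $O(\sqrt N)$, although all $N$ pixels may change in every frame. Our main result, Theorem~\ref{thm:main}, recovers $\sqrt N$ such frames from $N^{1/2+o(1)}$ measurements each. The whole clip therefore takes $N^{1+o(1)}$ measurements, about as many as one of its frames would take alone. No key frame, initial flow, or condition on the texture is needed. Theorem~\ref{thm:cont} gives the same conclusion for scenes that deform continuously and change between any two measurements.

The method rests on a coincidence special to two dimensions. We form previews at \emph{full} resolution, where they are dominated by noise. When two such previews are compared over a region, the noise in the comparison grows like the square root of the area, and the square root of the area is at most the perimeter. The price of finding a flow is thus its boundary length. Once $\tau$ frames have been aligned, their average has $\tau$ times less noise variance, while the flow to the next group of $\tau$ frames has at most about $\tau$ times more boundary. The two effects cancel, so the alignment can be repeated over longer and longer times.

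\subsection{Structure of this Paper}
Section~\ref{sec:back} sets up the camera and the motion model and reviews earlier work. Section~\ref{sec:prev} derives the statistics of full-resolution previews. Section~\ref{sec:flow} extracts motion from them with a linear program, and Section~\ref{sec:rec} assembles the decoder. Continuous scenes and denoising are treated in Section~\ref{sec:app}, and lower bounds in Section~\ref{sec:low}.

\section{Background}\label{sec:back}

\subsection{Single-Pixel Measurements}
Let $n=2^K$ with $K\ge1$, let $N=n^2$, and let $G=\{1,\dots,n\}^2$. Images are vectors in $\R^G$, and $\|\cdot\|$ is the Euclidean norm. A single-pixel camera \cite{Duarte} displays patterns $\phi\in\{\pm1\}^G$ one after another. While it observes frame $u_f$, it records $m$ numbers
\begin{equation}\label{eq:meas}
y_{f,i}=\la\phi_{f,i},\,u_f+e_{f,i}\ra+\zeta_{f,i},\qquad i=1,\dots,m.
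\end{equation}
The images $e_{f,i}$ account for changes within a frame and are arbitrary subject to $\|e_{f,i}\|\le\epsilon$. The detector noises $\zeta_{f,i}$ are independent centered Gaussians of variance at most $\epsilon^2$. The scene, including the $e_{f,i}$, is fixed before the patterns are drawn, and the noise is independent of the patterns.

We recall the STOne patterns of \cite{GXKB}. Split $G$ recursively into dyadic squares. A \emph{panel ordering} $\pi$ labels the four children of each square with $1,2,3,4$. Reading labels from coarse to fine gives each pixel an address $(a_1(p),\dots,a_K(p))$. The pattern with index $\iota\in\{1,2,3,4\}^K$ is
\begin{equation}\label{eq:stone}
\phi_\iota(p)=\prod_{k=1}^K\bigl(1-2\cdot\one[a_k(p)=\iota_k]\bigr).
\end{equation}
These are the rows of the $K$th Kronecker power of a $4\times4$ Hadamard matrix, so they are orthogonal with squared norm $N$.

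\subsection{A Model for Moving Textures}
A \emph{flow} is a map $v:G\to\Z^2\cup\{*\}$ with $p+v(p)\in G$ whenever $v(p)\ne*$. The label $*$ marks a pixel with no counterpart in the other frame. Extend $v$ by $0$ outside $G$. A pair of horizontally or vertically adjacent points of $\Z^2$ is \emph{torn} if its labels differ or one of them is $*$, and \emph{intact} otherwise. The \emph{length} of $v$ is the number of torn pairs. Its \emph{overlap} is the largest number of pixels $p$ that share one value of $p+v(p)$. Its \emph{mismatch} on two images is
$$\Delta_v(a,a')=\Bigl(\sum_{p\in G:\,v(p)\ne*}|a(p)-a'(p+v(p))|^2\Bigr)^{1/2}.$$

\begin{definition}
Let $s\ge1$, $\epsilon\ge0$, and let $\kappa$ be a positive integer. Frames $u_0,\dots,u_{F-1}$ form an \emph{$(s,\kappa,\epsilon)$-video} if for all $f\ne g$ there is a flow $v$ of length at most $s|f-g|$ and overlap at most $\kappa$ with $\Delta_v(u_f,u_g)\le\epsilon$.
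\end{definition}

A pan by a few pixels has length $O(n)$. An object of perimeter $P$ moving by a few pixels contributes $O(P)$, including the background it uncovers. Changing $k$ pixels arbitrarily contributes at most $4k$. For exact motion it is enough to examine consecutive frames.

\begin{lemma}\label{lem:comp}
Suppose that for each $f$ there is a flow $v$ of length at most $s$ and overlap at most $1$ with $\Delta_v(u_{f+1},u_f)=0$. Then the frames form an $(s,1,0)$-video.
\end{lemma}
\begin{IEEEproof}
View each flow as the partially defined injection $p\mapsto p+v(p)$ of $\Z^2$. Compositions and inverses of these maps are again flows of overlap at most $1$ and mismatch $0$. If a pair is intact for one map and its image is intact for a second, then it is intact for the composition. Distinct pairs have distinct images, so length is subadditive. A map also carries its intact pairs that meet $G$ bijectively onto the intact pairs of its inverse that meet $G$. Hence inversion preserves length.
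\end{IEEEproof}

\subsection{Previous Work on Motion in Compressive Video}
Park and Wakin \cite{PW} and the CS-MUVI method \cite{MUVI} estimate motion from coarse reconstructions and use it to constrain finer ones. The latter paper describes the difficulty as the ``chicken-and-egg'' problem of compressive video. Asif et al.\ \cite{Asif} alternate between flow and reconstruction, and Thirumalai and Frossard \cite{TF} estimate displacement fields directly from measurements. These methods are supported by experiments and have no recovery guarantee for unknown flow. The smashed filter \cite{smash} finds the pose of a template that is known in advance.

Existing guarantees count other quantities. Total variation bounds count the edges of an image \cite{NW}, and bounds for recursive recovery count nonzero or changing coefficients \cite{VZ}. Both counts can be of order $N$ for a moving texture. Compression-based theory \cite{JY} counts the bits of a video code and so can account for motion. Its iterative algorithms, however, are analyzed under the assumption that a nearest, or approximately nearest, codeword can be found. For our model that means fitting a texture and one of exponentially many flows to a very noisy video, which is the main difficulty. Statistical work on alignment in heavy noise \cite{ADBS,PWBRS} concerns a global shift of each image. We know of no earlier polynomial-time method with a near-optimal measurement bound when both the texture and a non-parametric flow are unknown.

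Several of our ingredients are borrowed. The square-root noise level for comparing two vectors is classical in signal detection \cite{IS} and appears in feature matching \cite{CD}. Our linear program is a variant of the labeling relaxation of \cite{KT}, and Lemma~\ref{lem:haar} is an elementary form of the relation between Haar coefficients and variation in \cite{CDPX}. Hierarchical filtering along motion is used in video coding \cite{Ohm}. Using a denoiser to drive compressive recovery follows \cite{MMB}, and using fresh measurements in each round follows \cite{Gross}.

\section{Statistical Analysis of Full-Resolution Previews}\label{sec:prev}

In this section, we show that a small number of STOne measurements yields an estimate of the entire image whose noise is equally weak in every direction.

\subsection{Measuring Noise}
Fix $r=12\ln N$. For a random scalar or vector $X$, write $\mom{X}=(\E\|X\|^r)^{1/r}$. We use three facts:
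\begin{align}
\mathbb{P}\bigl(\|X\|>3\mom{X}\bigr)&\le N^{-12},\label{eq:tail}\\
\mom{(X_1,\dots,X_k)}^2&\le\textstyle\sum_i\mom{X_i}^2,\label{eq:mink}\\
\mom{\textstyle\sum_iX_i}^2&\le r\textstyle\sum_i\mom{X_i}^2\quad\text{for scalar martingale differences }X_i.\label{eq:rio}
\end{align}
The first is Markov's inequality, and the second is the triangle inequality in $L^{r/2}$. The third holds for every $r\ge2$, even with $r-1$ in place of the factor $r$ \cite{Rio}.

\begin{definition}
A random image $Z$ is a \emph{$(\beta,\sigma)$-estimate} of $u$ if $Z=u+e+\xi$, where $\mom{e}\le\beta$, $\E\xi=0$, and $\mom{\la\xi,w\ra}\le\sigma\|w\|$ for every fixed $w$.
\end{definition}

The bias $e$ and the noise $\xi$ may depend on each other. When we call several estimates independent, we mean that their pairs $(e,\xi)$ are independent. Note that $\|\xi\|$ can be as large as $\sigma\sqrt N$.

\subsection{Random Panel Orderings}
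As observed in \cite{GXKB}, the panels may be ordered in any way. We use this freedom by labeling the children of every square independently and uniformly at random.

\begin{lemma}\label{lem:row}
Under a random panel ordering, $\mom{\la\phi_\iota,u\ra}\le3\sqrt r\,\|u\|$ for every index $\iota$ and image $u$. The same bound holds with $2r$ in place of $r$ on both sides.
\end{lemma}
\begin{IEEEproof}
For a dyadic square $Q$, let $l_Q$ be its side and $\bar u_Q$ the mean of $u$ on it. If $l_Q>1$, exactly one child $Q^\dagger$ receives a factor $-1$ in \eqref{eq:stone}. These children are uniform and independent. Let $\chi_Q$ be the product of the factors accumulated down to $Q$, with $\chi_G=1$. Then
$$X_Q:=\sum_{Q'\text{ child of }Q}\chi_{Q'}l_{Q'}\bar u_{Q'}-\chi_Ql_Q\bar u_Q=\chi_Ql_Q(\bar u_Q-\bar u_{Q^\dagger}).$$
Summing over $Q$ gives $\la\phi_\iota,u\ra=n\bar u_G+\sum_QX_Q$. Ordered from coarse to fine, the $X_Q$ are martingale differences. Moreover $X_Q^2\le4\sum_{Q'}l_{Q'}^2(\bar u_{Q'}-\bar u_Q)^2$, which is four times the energy of the Haar coefficients of $u$ at $Q$. Since $|n\bar u_G|\le\|u\|$, the claim follows from \eqref{eq:rio}. The argument applies to any moment of order at least $2$.
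\end{IEEEproof}

\subsection{The Full-Resolution Preview}
Let $b=4^j\le N$, and divide the indices $\iota$ into $b$ groups according to their first $j$ digits. A \emph{batch} of size $b$ consists of a fresh random panel ordering and patterns $\phi_1,\dots,\phi_b$, one drawn independently and uniformly from each group. Given the measurements $y_1,\dots,y_b$ of a frame $u$ and a current guess $\hat u$, define
\begin{equation}\label{eq:prev}
Z=\hat u+\frac1b\sum_{i=1}^b\bigl(y_i-\la\phi_i,\hat u\ra\bigr)\phi_i.
\end{equation}
This takes two fast transforms. When $\hat u=0$, the block averages of $Z$ form the $2^j\times2^j$ preview of \cite{GXKB}.

\begin{lemma}\label{lem:prev}
If $\hat u$ is fixed and $\|u-\hat u\|\le\rho$, then $Z$ is a $(\beta,\sigma)$-estimate of $u$ with
$$\beta=3\sqrt r\,\epsilon,\qquad\sigma=36\,r^{3/2}(\rho+2\epsilon)/\sqrt b.$$
\end{lemma}
\begin{IEEEproof}
Let $\Pi_i$ be the orthogonal projection onto the patterns of group $i$. Then $\E[b^{-1}\phi_i\phi_i^T\mid\pi]=\Pi_i$ and $\sum_i\Pi_i=I$. Hence $\E[Z\mid\pi]=u+e$ with $e=\sum_i\Pi_ie_i$, where the $e_i$ are the perturbations in \eqref{eq:meas}. We have
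$$\|e\|^2=\frac1N\sum_i\sum_{\iota\text{ in group }i}\la\phi_\iota,e_i\ra^2,$$
so $\mom{e}\le3\sqrt r\epsilon$ by Lemma~\ref{lem:row} and \eqref{eq:mink}.

Put $\xi=Z-\E[Z\mid\pi]$. Then $\la\xi,w\ra=b^{-1}\sum_i(V_i-\E[V_i\mid\pi])$, where
$$V_i=\bigl(\la\phi_i,u-\hat u+e_i\ra+\zeta_i\bigr)\la\phi_i,w\ra.$$
The Cauchy--Schwarz inequality and Lemma~\ref{lem:row} at order $2r$ give $\mom{V_i}\le18r(\rho+2\epsilon)\|w\|$, and centering at most doubles this. Given $\pi$, the centered terms are independent, so \eqref{eq:rio} applies.
\end{IEEEproof}

Nothing else about the patterns will be used, apart from their orthogonality in a trivial case. The sliding-window previews of \cite{GXKB} can be retained by giving every second measurement to an ordinary STOne stream.

\section{Optical Flow From Noisy Previews}\label{sec:flow}

The flow between two frames need not be identifiable, since a flat region has many equally good matches. We therefore look only for an affine map that predicts one frame from the other without greatly amplifying noise.

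\subsection{The Matching Program}
Suppose we have estimates $Z_1,Z_2$ of an image $a$ and $Z_1',Z_2'$ of an image $a'$. From now on $v$ denotes a single displacement in $\{-n+1,\dots,n-1\}^2$. All images indexed by $v$ are defined on $\{p\in G:p+v\in G\}$ and are zero elsewhere. The cost of giving displacement $v$ to pixel $p$ is
$$c_v(p)=\bigl(Z_1(p)-Z_1'(p+v)\bigr)\bigl(Z_2(p)-Z_2'(p+v)\bigr).$$
We optimize over nonnegative weights $x_v(p)$ and $x_*(p)$ that satisfy
\begin{equation}\label{eq:feas}
x_*(p)+\sum_vx_v(p)=1,\qquad\sum_vx_v(q-v)\le\kappa\qquad(p,q\in G).
\end{equation}
Let $H$ be the orthonormal two-dimensional Haar transform, and put
$$\pen(x)=\|H(\one-x_0)\|_1+\sum_{v\ne0}\|Hx_v\|_1.$$
With $\lambda=600\sigma^2$, let $\hat x$ solve the linear program
\begin{equation}\label{eq:lp}
\text{minimize}\quad\Psi(x)=\sum_v\la x_v,c_v\ra+\lambda\pen(x)+\lambda\|x_*\|_1\quad\text{subject to \eqref{eq:feas}.}
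\end{equation}
It has $O(N^2)$ variables. Its solution is used without rounding, through the affine map
\begin{equation}\label{eq:warp}
(\cW z)(p)=\sum_v\hat x_v(p)\,z(p+v)+\hat x_*(p)\,Z_1(p).
\end{equation}
The linear part of $\cW$ is a nonnegative matrix with row sums at most $1$ and column sums at most $\kappa$. Its operator norm is therefore at most $\sqrt\kappa$.

\subsection{Accuracy of the Match}
For $E\subset G$, let $\Per(E)$ count the adjacent pairs of $\Z^2$ with exactly one point in $E$. The next lemma is where we use that images are two-dimensional.

\begin{lemma}\label{lem:haar}
$\|H\one_E\|_1\le2K\Per(E)$.
\end{lemma}
\begin{IEEEproof}
A Haar function $h$ on a square $Q$ of side $l$ takes the values $\pm1/l$. It changes sign under a shift by $l/2$, along one axis, from one half of $Q$ to the other. Pair the pixels of $Q$ by this shift. A pair contributes to $\la h,\one_E\ra$ only if the segment joining it crosses the boundary of $E$, and each boundary pair lies on at most $l/2$ segments. Thus $|\la h,\one_E\ra|$ is at most half the number of boundary pairs inside $Q$. There are three functions per square and $K$ scales, for a total of $\frac32K\Per(E)$. The constant function contributes $|E|/n\le\Per(E)/2$, because every row that meets $E$ contains two boundary pairs.
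\end{IEEEproof}

\begin{lemma}\label{lem:match}
Suppose some flow of length at most $\ell\ge1$ and overlap at most $\kappa$ has mismatch at most $\beta$ on $(a,a')$. Let $Z_k$ and $Z_k'$ be $(\beta,\sigma)$-estimates of $a$ and $a'$, with $(Z_1,Z_1')$ independent of $(Z_2,Z_2')$. Then, with probability at least $1-6N^{-10}$,
$$\|a-\cW a'\|\le49\sqrt\kappa\,\beta+104\,\sigma\sqrt{K\ell}.$$
\end{lemma}
\begin{IEEEproof}
Write $Z_k=a+e_k+\xi_k$ and $Z_k'=a'+e_k'+\xi_k'$. For a fixed $v$, put
$$d_v(p)=a(p)-a'(p+v),\quad A_k(p)=d_v(p)+e_k(p)-e_k'(p+v),\quad\nu_k(p)=\xi_k(p)-\xi_k'(p+v).$$
Then $c_v=(A_1+\nu_1)(A_2+\nu_2)$ pointwise, and $\mom{\la\nu_k,w\ra}\le2\sigma\|w\|$. Let $A_k^\flat$ equal $A_k$ where $|A_k|\le48\sigma$ and zero elsewhere. We split the cost as
$$c_v=t_v+R_v,\qquad R_v=A_1^\flat\nu_2+A_2^\flat\nu_1+\nu_1\nu_2.$$

We first show that $R_v$ has small Haar coefficients. Let $h$ be an element of the Haar basis. Conditioning on the first pair of estimates gives
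$$\mom{\la h,A_1^\flat\nu_2\ra}\le2\sigma\mom{hA_1^\flat}\le96\sigma^2,\qquad\mom{\la h,\nu_1\nu_2\ra}\le2\sigma\mom{h\nu_1}\le4\sigma^2,$$
where the last step uses \eqref{eq:mink}. The remaining term is symmetric to the first, so $\mom{\la h,R_v\ra}\le196\sigma^2$. Apply \eqref{eq:tail} at most $4N^2+4N+4\le6N^2$ times. With the stated probability, $\|HR_v\|_\infty\le\lambda$ for every $v$, all four noise images are bounded by $3\sigma$ at every pixel, and all four biases have norm at most $3\beta$. We work on this event.

Next we show that $t_v$ is pointwise comparable to $d_v^2$. Since $|\nu_k|\le6\sigma$, we have $|(A_1-A_1^\flat)\nu_2|\le A_1^2/8$, and likewise with the indices exchanged. Hence $|t_v-A_1A_2|\le(A_1^2+A_2^2)/8$. Setting $\omega_v=\max_k|A_k-d_v|$, we obtain
$$|t_v-d_v^2|\le2|d_v|\omega_v+\omega_v^2+\tfrac14(|d_v|+\omega_v)^2\le\tfrac12d_v^2+8\omega_v^2.$$
For every feasible $x$, the two constraints in \eqref{eq:feas} give
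$$\sum_v\la x_v,\omega_v^2\ra\le2\sum_{k=1}^2\bigl(\|e_k\|^2+\kappa\|e_k'\|^2\bigr)\le72\kappa\beta^2.$$
The Haar bound gives $|\sum_v\la x_v,R_v\ra-\la\one,R_0\ra|\le\lambda\pen(x)$. Writing $D(x)=\sum_v\la x_v,d_v^2\ra$, we conclude that
\begin{equation}\label{eq:sand}
\tfrac12D(x)-576\kappa\beta^2\le\Psi(x)-\la\one,R_0\ra-\lambda\|x_*\|_1\le\tfrac32D(x)+576\kappa\beta^2+2\lambda\pen(x).
\end{equation}

Now let $x^\circ$ consist of the indicators of the label sets of the given flow. It is feasible, and $D(x^\circ)\le\beta^2$. Every boundary pair of a set appearing in $\pen(x^\circ)$ is torn, and a torn pair bounds at most two of these sets. Lemma~\ref{lem:haar} therefore gives $\pen(x^\circ)\le4K\ell$. Each starred pixel lies in four torn pairs, so $\|x^\circ_*\|_1\le\ell/2$. Since $\Psi(\hat x)\le\Psi(x^\circ)$, \eqref{eq:sand} yields
\begin{equation}\label{eq:oracle}
\tfrac12D(\hat x)+\lambda\|\hat x_*\|_1\le1154\kappa\beta^2+9\lambda K\ell.
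\end{equation}
Finally, each pixel of \eqref{eq:warp} is a convex combination. By Jensen's inequality,
$$\|a-\cW a'\|^2\le D(\hat x)+\la\hat x_*,(e_1+\xi_1)^2\ra\le D(\hat x)+18\beta^2+18\sigma^2\|\hat x_*\|_1\le2326\kappa\beta^2+10800K\ell\sigma^2.$$
Taking square roots completes the proof.
\end{IEEEproof}

Thus the inputs may carry noise energy $N\sigma^2$, while the noise contributes only $O(K\ell\sigma^2)$ to the squared error of the match. Inequality \eqref{eq:oracle} has slack at least $\lambda/2$. It survives rounding the normalized costs $c_v(p)/\sigma^2$ to multiples of $1/N$, so \eqref{eq:lp} may be solved as a rational linear program.

\section{Multi-Scale Video Reconstruction}\label{sec:rec}

\subsection{Merging Frames Over Longer and Longer Times}
Matching every frame directly to a reference would be wasteful. The flow across $F$ frames has length $sF$, and we would have to find it with the noise level of a single frame. We instead match distant frames only after their neighbors have been merged into them.

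Let $F=B^J$ for positive integers $B$ and $J$, and write frame numbers in base $B$ with digits numbered $0,\dots,J-1$ from the lowest. Let $I_j(f)$ be the block of $B^j$ frames that agree with $f$ in digits $j$ and above. Let $P_j(f)$ be the $B$ frames that agree with $f$ in every digit other than digit $j$. The blocks $I_j(g)$ with $g\in P_j(f)$ partition $I_{j+1}(f)$. Algorithm~\ref{alg:merge} builds affine filters $\cF_f^j$ that estimate frame $f$ from the frames in $I_j(f)$.

\begin{algorithm}[H]
\caption{Merging Previews Along Unknown Motion}\label{alg:merge}
\begin{algorithmic}[1]
\Require noisy videos $z^{(1)},\dots,z^{(2J+1)}$, and the parameters $\sigma,\kappa$
\State $\cF_f^0(z)\gets z_f$ for every $f$
\For{$j=0,\dots,J-1$}
\State $\sigma_j\gets\sqrt r\,\sigma(\kappa/B)^{j/2}$
\For{every $f$ and every $g\in P_j(f)\setminus\{f\}$}
\State $Z_k\gets\cF_f^j(z^{(2j+k)})$ and $Z_k'\gets\cF_g^j(z^{(2j+k)})$ for $k=1,2$
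\State obtain $\cW_{fg}$ from \eqref{eq:lp} and \eqref{eq:warp}, with noise level $\sigma_j$
\EndFor
\State $\cF_f^{j+1}\gets B^{-1}\sum_{g\in P_j(f)}\cW_{fg}\circ\cF_g^j$ for every $f$, where $\cW_{ff}$ is the identity
\EndFor
\State \Return $\hat u_f=\cF_f^J(z^{(2J+1)})$ for every $f$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:merge}
Let $u$ be an $(s,\kappa,\epsilon)$-video with $F=B^J\le N$ frames. Suppose the images $z_f^{(k)}$ are mutually independent $(\beta,\sigma)$-estimates of $u_f$, with $\beta\ge\epsilon$. Put $\Lambda=(50\sqrt\kappa)^J$. With probability at least $1-7N^{-8}$, the output of Algorithm~\ref{alg:merge} satisfies
$$\max_f\|\hat u_f-u_f\|\le3\Lambda\beta+12\Lambda\sigma\sqrt{r(KsB+N/F)}.$$
\end{theorem}
\begin{IEEEproof}
By construction, the linear part of $\cF_f^j$ has the form
\begin{equation}\label{eq:lin}
z\mapsto B^{-j}\sum_{g\in I_j(f)}S_{fg}z_g,\qquad\|S_{fg}\|\le\kappa^{j/2}.
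\end{equation}
Put $\theta=\sigma\sqrt{rKsB}$, and define $\gamma_0=\beta$ and $\gamma_{j+1}=50\sqrt\kappa\,\gamma_j+104\kappa^{j/2}\theta$. We claim that, unless one of the matches fails,
\begin{equation}\label{eq:inv}
\|\cF_f^j(u)-u_f\|+\kappa^{j/2}\beta\le\gamma_j\qquad\text{for all }f.
\end{equation}

This is clear for $j=0$. Condition on $z^{(1)},\dots,z^{(2j)}$, which fixes the filters of level $j$, and suppose \eqref{eq:inv} holds. Let $z$ be an unused input. By \eqref{eq:lin}, its biases contribute at most $\kappa^{j/2}\beta$ to the bias of $\cF_f^j(z)$. Its noises are independent and centered, so \eqref{eq:rio} bounds their contribution in direction $w$ by
$$\sqrt r\,B^{-j}B^{j/2}\kappa^{j/2}\sigma\|w\|=\sigma_j\|w\|.$$
Hence $\cF_f^j(z)$ is a $(\gamma_j,\sigma_j)$-estimate of $u_f$.

For $g\in P_j(f)$ we have $|f-g|<B^{j+1}$. Since $\gamma_j\ge\epsilon$, Lemma~\ref{lem:match} applies with $\ell=sB^{j+1}$. Except with probability $6N^{-10}$, it gives
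$$\|\cW_{fg}u_g-u_f\|\le49\sqrt\kappa\,\gamma_j+104\,\sigma_j\sqrt{KsB^{j+1}}=49\sqrt\kappa\,\gamma_j+104\kappa^{j/2}\theta.$$
Here the powers $B^j$ have cancelled. Averaging over $g$, we get
$$\|\cF_f^{j+1}(u)-u_f\|\le\sqrt\kappa\max_g\|\cF_g^j(u)-u_g\|+49\sqrt\kappa\,\gamma_j+104\kappa^{j/2}\theta,$$
and adding $\kappa^{(j+1)/2}\beta$ proves \eqref{eq:inv} at level $j+1$.

The recursion gives $\gamma_J\le\Lambda(\beta+3\theta)$. The output is a $(\gamma_J,\sigma_J)$-estimate, so conditionally on the filters, \eqref{eq:mink} gives $\mom{\hat u_f-u_f}\le\gamma_J+\sigma_J\sqrt N$. Now \eqref{eq:tail} yields the stated bound. There are $JF(B-1)\le F^2$ matches and $F$ outputs, so the total failure probability is at most $6N^{-8}+N^{-11}$.
\end{IEEEproof}

\subsection{Recovery From Compressive Measurements}
The noise in the preview \eqref{eq:prev} is proportional to the error of the current guess. Merging the previews improves the guess, which makes the next previews cleaner. This leads to our main result.

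\begin{theorem}\label{thm:main}
For every $\kappa$ there is a constant $C$ such that the following holds with $\Gamma=\exp(C\sqrt{\ln N})$. Let $s\ge1$, and let $F,T\le N$ be positive integers. There is a non-adaptive schedule of STOne batches using
$$m\le\Gamma\,T\,(s+N/F)$$
measurements per frame, and a polynomial-time decoder that is given $s,\kappa,\epsilon$ and $\rho>0$, with this property. For every $(s,\kappa,\epsilon)$-video of $F$ frames with $\max_f\|u_f\|\le\rho$, measured as in \eqref{eq:meas},
$$\max_f\|\hat u_f-u_f\|\le2^{-T}\rho+\Gamma\epsilon$$
with probability at least $1-N^{-4}$.
\end{theorem}
\begin{IEEEproof}
Let $J=\lceil\sqrt{\ln N}\rceil$, $B=\lfloor F^{1/J}\rfloor$ and $F_0=B^J$. Then $B\le\exp(\sqrt{\ln N})$ and $2^{-J}F\le F_0\le F$. Cover the video by at most $N$ clips of $F_0$ consecutive frames, possibly overlapping, and decode each clip separately. Let $b$ be the least power of $4$ with
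$$b\ge10^6\Lambda^2r^4(KsB+N/F_0).$$

Suppose first that $b\le N$. Measure each frame with $(2J+1)T$ independent batches of size $b$. Start from $\hat u=0$ and $\rho_0=\rho$. In round $i=0,\dots,T-1$, form $2J+1$ previews \eqref{eq:prev} of each frame from unused batches. Replace $\hat u$ by the output of Algorithm~\ref{alg:merge}, run with $\sigma=36r^{3/2}(\rho_i+2\epsilon)/\sqrt b$.

Condition on the earlier rounds, and suppose they leave an error of at most $\rho_i$ in every frame. By Lemma~\ref{lem:prev} and Theorem~\ref{thm:merge}, except with probability $7N^{-8}$ the new error is at most
$$9\Lambda\sqrt r\,\epsilon+432\Lambda r^2(\rho_i+2\epsilon)\sqrt{(KsB+N/F_0)/b}\ \le\ \tfrac12\rho_i+10\Lambda\sqrt r\,\epsilon\ =:\ \rho_{i+1}.$$
Thus $\rho_T\le2^{-T}\rho+20\Lambda\sqrt r\epsilon$. Over all rounds and clips, the failure probability is at most $7N^{-6}\le N^{-4}$.

If $b>N$, use one complete batch of size $N$ per frame and return \eqref{eq:prev} with $\hat u=0$. By orthogonality, the squared error is $N^{-1}\sum_i(\la\phi_i,e_i\ra+\zeta_i)^2$. Lemma~\ref{lem:row}, \eqref{eq:mink} and \eqref{eq:tail} bound the error of every frame by $12\sqrt r\epsilon$, except with probability $N^{-11}$.

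In both cases $m\le(2J+1)Tb$. Each of $\Lambda,B,2^J,J,K,r$ is at most $\exp(C'\sqrt{\ln N})$ for some $C'$ depending only on $\kappa$, which gives the stated bounds. The decoder consists of polynomially many matrix operations and linear programs of polynomial size.
\end{IEEEproof}

As an example, take an $8$-bit video that satisfies the hypothesis of Lemma~\ref{lem:comp}, with $N\ge16$, $N/s\le F\le N$ and $\epsilon=0$. With $T=K+10$ the error is below $1/2$. Rounding then recovers every pixel of every frame exactly, from $sN^{o(1)}$ measurements per frame. Longer videos can be decoded in clips.

\section{Applications}\label{sec:app}

\subsection{Scenes in Continuous Motion}
Real scenes rotate, stretch and move by fractions of a pixel, and they do not wait for a frame to be measured. Let $\Omega=[0,1]^2$, and let $U_t\in L^2(\Omega)$ be the scene at time $t\in[0,1]$. The camera takes one measurement at each tick of a clock:
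\begin{equation}\label{eq:stream}
y_i=\int_\Omega\phi_i(x)\,U_{i/M}(x)\,dx,\qquad i=1,\dots,M.
\end{equation}

\begin{definition}
For $0<\alpha\le1$ and $L\ge2$, the class $\mathcal S(\alpha,L)$ consists of the scenes with the following two properties.
\begin{enumerate}
\item \emph{Smoothness.} For all $t,t'$ and $h\in\R^2$, we have $\|U_t\|_{L^2}\le L$, $\|U_t-U_{t'}\|_{L^2}\le L|t-t'|^\alpha$, and $\|U_t(\cdot+h)-U_t\|_{L^2(\Omega\cap(\Omega-h))}\le L|h|^\alpha$.
\item \emph{Motion.} For all $t,t'$ there are a field $w:\Omega\to\R^2$ of bounded variation and a measurable set $E\subset\Omega$ with $\TV(w)+|E|\le L|t-t'|$ such that the following holds. The map $\psi(x)=x+w(x)$ sends $\Omega\setminus E$ into $\Omega$, satisfies $|\psi^{-1}(A)\setminus E|\le L|A|$ for all Borel sets $A$, and gives $U_t=U_{t'}\circ\psi$ almost everywhere on $\Omega\setminus E$.
\end{enumerate}
\end{definition}

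For instance, let a bounded $\alpha$-H\"older image on $\R^2$ be carried by a bounded velocity field that is uniformly Lipschitz in space and merely measurable in time. By Gr\"onwall's inequality, the flow map from $t$ to $t'$ is bi-Lipschitz, and its displacement has size and Lipschitz constant $O(|t-t'|)$. Taking $E$ to be the points that leave the view shows that the scene lies in $\mathcal S(\alpha,L)$ for some $L$. The definition also permits jumps in the velocity and occlusions.

Identify each $p\in G$ with a cell of side $1/n$ in $\Omega$, and write a bar for the mean over a cell. Put $u^t(p)=\bar U_t(p)/n$. These are the coordinates, in an orthonormal basis, of the projection of $U_t$ onto piecewise constant images. In this subsection, $C$ denotes constants that depend only on $L$.

\begin{lemma}\label{lem:disc}
If $U\in\mathcal S(\alpha,L)$, then $\|U_t-\bar U_t\|_{L^2}\le Cn^{-\alpha}$ for all $t$, and the frames $u_f=u^{f/n}$, $0\le f<n$, form a $(Cn,\lceil50L\rceil,Cn^{-\alpha})$-video.
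\end{lemma}
\begin{IEEEproof}
Let $\Theta_t(x)$ be the maximum of $|U_t(x)-\bar U_t(q)|$ over the cells $q\in G$ in the $5\times5$ block centered at the cell of $x$. By Jensen's inequality,
$$\Theta_t(x)^2\le n^2\int_{|h|_\infty\le3/n,\ x+h\in\Omega}|U_t(x+h)-U_t(x)|^2\,dh.$$
Smoothness gives $\|\Theta_t\|_{L^2}\le Cn^{-\alpha}$, which implies the first claim.

Fix $t=f/n$ and $t'=g/n$ with $f\ne g$, put $\tau=|t-t'|$, and take $w,E,\psi$ from the definition. The translation estimate and the Poincar\'e inequality for functions of bounded variation \cite{AFP} give
$$\sum_{p,p'\in G\text{ adjacent}}|\bar w(p)-\bar w(p')|\le Cn\TV(w),\qquad\|w-\bar w\|_{L^1}\le C\TV(w)/n.$$
Set $v(p)=\lfloor n\bar w(p)+\eta\rfloor$ coordinatewise, with $\eta$ uniform in $[0,1)^2$. The labels of $p$ and $p'$ differ with probability at most $n|\bar w(p)-\bar w(p')|_1$. We may therefore fix $\eta$ so that at most $Cn^2\tau$ adjacent pairs in $G$ have different labels.

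Let $E'=E\cup\{|w-\bar w|_\infty>1/n\}$, so that $|E'|\le C\tau$. Give the label $*$ to each cell with more than half of its area in $E'$. There are at most $Cn^2\tau$ of these. For any other cell $p$ and any $x\in p\setminus E'$, we have $|nw(x)-v(p)|_\infty\le2$. So $\psi(x)$ lies in the $5\times5$ block centered at $p+v(p)$. The bound on $|\psi^{-1}(A)\setminus E|$ now shows that at most $50L$ unstarred cells share one value of $p+v(p)$. All these values lie within distance $2$ of $G$, so at most $Cn$ unstarred cells have $p+v(p)\notin G$. Give them the label $*$ as well. The result is a flow of overlap at most $50L$. Including the $4n$ pairs along the border, its length is at most $C(n^2\tau+n)\le Cn|f-g|$.

For an unstarred $p$ and almost every $x\in p\setminus E'$, the identity $U_t(x)=U_{t'}(\psi(x))$ gives
$$|\bar U_t(p)-\bar U_{t'}(p+v(p))|\le\Theta_t(x)+\Theta_{t'}(\psi(x)).$$
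Square this, integrate over $p\setminus E'$, which has area at least $1/(2n^2)$, and sum over $p$:
$$\Delta_v(u_f,u_g)^2\le4\|\Theta_t\|_{L^2}^2+4L\|\Theta_{t'}\|_{L^2}^2\le Cn^{-2\alpha}.$$
\end{IEEEproof}

\begin{theorem}\label{thm:cont}
Fix $\alpha$ and $L$. For all large $M$ there are a non-adaptive sequence of random STOne patterns and a decoder running in time polynomial in $M$ such that, for every $U\in\mathcal S(\alpha,L)$ measured as in \eqref{eq:stream},
$$\sup_{t\in[0,1]}\|\hat U_t-U_t\|_{L^2}\le M^{-\alpha/2}\exp\bigl(C\sqrt{\ln M}\bigr)$$
with probability at least $1-1/M$.
\end{theorem}
\begin{IEEEproof}
Use patterns that are constant on cells, so that $ny_i=\la\phi_i,u^{i/M}\ra$. Assign the ticks in $(f/n,(f+1)/n]$ to frame $f$. During this interval $\|u^t-u_f\|\le Ln^{-\alpha}$, so the data have the form \eqref{eq:meas} with $\epsilon=Cn^{-\alpha}$. By Lemma~\ref{lem:disc}, Theorem~\ref{thm:main} applies with $F=n$, $s=Cn$, $\rho=L$ and $T=K$. It needs $m\le C\Gamma Kn$ measurements per frame.

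Choose the largest $n=2^K$ with $C\Gamma Kn^2\le M$. Each frame then has at least $m$ ticks, and we ignore any others. By maximality, $M\exp(-C\sqrt{\ln M})\le N\le M$. Let $\hat U_t$ take the value $n\hat u_f(p)$ on cell $p$ during frame $f$, and use frame $0$ at $t=0$. The error at every time is at most $C\Gamma n^{-\alpha}$, except with probability $N^{-4}\le1/M$.
\end{IEEEproof}

\subsection{Video Denoising}
Theorem~\ref{thm:merge} also applies to a conventional sensor. Suppose we observe $F\le N$ frames of an $(s,\kappa,\epsilon)$-video once, in white Gaussian noise of known variance $\sigma^2>0$. Take $J$ and the clips as in the proof of Theorem~\ref{thm:main}. Let $q=2J+1$, and draw standard Gaussian videos $g_1,\dots,g_q$ with average $\bar g$. Adding $\sigma\sqrt q\,(g_k-\bar g)$ to the data produces $q$ independent copies with noise variance $q\sigma^2$. With high probability, Algorithm~\ref{alg:merge} then has squared error at most
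$$N^{o(1)}\bigl(\sigma^2(s+N/F)+\epsilon^2\bigr)$$
in every frame. This holds at every signal-to-noise ratio.

\section{Optimality of the Sampling Rates}\label{sec:low}

In this section, a \emph{method} is any non-adaptive, possibly random, choice of real-valued patterns together with any decoder. We call it \emph{linear} if, given the patterns, its output is linear in the measurements. Previews are linear. The bounds below use standard averaging arguments; compare \cite{Heinrich}.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ such that each of the following errors occurs with probability at least $1/16$, even with noiseless measurements.
\begin{enumerate}
\item Let $4\le s\le N$ and $m\le(s+N/F)/32$. Every method has error at least $\rho/2$ on some frame of some $(s,1,0)$-video with $\max_f\|u_f\|\le\rho$.
\item In the model \eqref{eq:stream}, every method has $\sup_t\|\hat U_t-U_t\|_{L^2}\ge cM^{-\alpha/2}$ on some motionless scene in $\mathcal S(\alpha,L)$.
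\item If the motion property is dropped from the definition of $\mathcal S(\alpha,L)$, every method has error at least $cM^{-\alpha/3}$ on some scene.
\item Every linear method has error at least $cM^{-\alpha/3}$ on some scene in $\mathcal S(\alpha,L)$ that translates at constant velocity.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $g$ be uniform on a sphere of radius $\rho$ in dimension $d$, and suppose it is observed through at most $d/2$ linear functionals chosen independently of it. Reversing the component $g_0$ of $g$ in their common kernel changes neither the data nor the distribution. Hence any estimate has $\E\|\hat g-g\|^2\ge\E\|g_0\|^2\ge\rho^2/2$. Projecting $\hat g$ onto the ball cannot increase the error and makes it at most $2\rho$. It follows that the error is at least $\rho/2$ with probability at least $1/16$, and this must then hold for some fixed $g$.

For part 1, either $m\le\frac12\lfloor s/4\rfloor$ or $mF\le N/2$. In the first case, let $u_0=g$ be supported on $\lfloor s/4\rfloor$ fixed pixels and let the other frames vanish. In the second, let every frame equal $g\in\R^G$.

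For parts 2 and 3, use the real trigonometric polynomials of degree at most $R$ in each variable. They form a space of dimension $(2R+1)^2$ and satisfy $\|g(\cdot+h)-g\|_{L^2}\le C(R|h|)^\alpha\|g\|_{L^2}$ with $C$ absolute. Take $\rho=c'R^{-\alpha}$ with $c'$ small. Part 2 follows with $U_t=g$ and $R=\lceil\sqrt M\rceil$. Part 3 follows with $U_t=\max(1-Rt,0)\,g$ and $R=\lceil M^{1/3}\rceil$, because at most $M/R\le R^2$ measurements depend on $g$.

For part 4, let $R=\lceil(2M)^{1/3}\rceil$ and consider the scenes
$$U_t(x)=c'R^{-\alpha}\cos\bigl(2\pi(k\cdot x-jt)\bigr),\qquad k\in\{R,\dots,2R-1\}^2,\quad j\in\{0,\dots,R-1\}.$$
Each translates at velocity $(j/k_1,0)$ and belongs to $\mathcal S(\alpha,L)$. There are at least $2M$ of them, and they are orthogonal with equal norms in $L^2([0,1]\times\Omega)$. Given the patterns, a linear method has a range of dimension at most $M$. The mean squared distance of these scenes from that range is at least half their squared norm. A uniformly chosen scene is therefore at distance at least half its norm with probability at least $1/3$, and the same holds for some fixed scene.
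\end{IEEEproof}

\section{Conclusion}

Unknown motion need not limit the resolution of a single-pixel camera. Up to a subpolynomial factor, the camera must sample the texture once and the motion boundaries once per frame, and a polynomial-time decoder needs no more. For continuously moving scenes, this raises the error exponent from the $\alpha/3$ that limits previews to the $\alpha/2$ of still photography.

The results are asymptotic, and we report no experiments. The constants are large, the decoder is far from real time, and the probability bound holds for each fixed video and not for all videos at once. The factor $\Gamma$ arises because the bias may grow by a constant at each level of merging, and it multiplies both the sampling rate and the model error. We do not know whether it can be replaced by a power of $\log N$.

\end{document}
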